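# Sharp Conditions for Consistency of Sieve Maximum Likelihood Estimators in the Multiplicative Intensity Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. copies of a multiplicative intensity process, Karr (1987) proved strong $L^1$-consistency of maximum likelihood over a log-Lipschitz sieve, assuming second moments and a mesh $a_n=n^{-\gamma}$ with $0<\gamma<1/4$. Suppose that the mean of the baseline intensity $\lambda$ is integrable and bounded away from zero, that the unknown function is bounded and not null, and that $a_n\to0$. It is shown, with no further moment condition, that the least maximizer of the likelihood is weakly $L^1$-consistent if and only if $na_n\to\infty$. The convergence is almost sure when $\lambda\log^+\lambda$ is integrable. For each mesh $n^{-\gamma}$, $0<\gamma<1$, the logarithm cannot be replaced by a nondecreasing function of smaller order, whichever maximizer is used. When $\lambda$ is square integrable, $na_n\to\infty$ gives strong consistency of every maximizer, and the unknown function may be unbounded provided that the expected number of points is finite.

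*AMS subject classifications.* Primary 62M09, 62G20; secondary 60G55, 62G05.

*Key words and phrases.* Counting process, multiplicative intensity model, method of sieves, strong consistency, oracle inequality, $L\log L$ condition.

## 1. Introduction

In the multiplicative intensity model of Aalen (1978) the likelihood is unbounded over the natural parameter space. The method of sieves [Grenander (1981), Geman and Hwang (1982)] maximizes it instead over a set that grows with the sample size, and Karr (1987) showed that this can give strongly consistent estimators. This paper determines how fast Karr's sieve may grow and how much integrability the data must have.

Let $N$ be a simple point process on $(0,1]$, adapted to a history satisfying the usual conditions, with stochastic intensity $\alpha_t\lambda_t$. The *baseline intensity* $\lambda\ge0$ is predictable and observed. The Borel function $\alpha\ge0$ is deterministic and unknown. Put $m_t=E[\lambda_t]$ and $\mu=E[N_1]=\int_0^1\alpha_tm_t\,dt$. We assume throughout that

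$$\int_0^1(1+\alpha_t)m_t\,dt<\infty. \tag{1.1}$$

The data are i.i.d. copies $(N^{(i)},\lambda^{(i)})$, $i\le n$. Write $N^n=\sum_{i\le n}N^{(i)}$ and $\lambda^n=\sum_{i\le n}\lambda^{(i)}$, and call the measure $\Lambda^n(dt)=\lambda^n_t\,dt$ the *exposure*. Up to an additive constant, the log-likelihood is

$$L_n(\beta)=\int\log\beta\,dN^n-\int\beta\,d\Lambda^n. \tag{1.2}$$

For a *mesh* $a\in(0,1]$, the sieve set is

$$I(a)=\{\beta:\ a\le\beta\le a^{-1},\ |\log\beta_s-\log\beta_t|\le|s-t|/a\ \text{ for } s,t\in[0,1]\}. \tag{1.3}$$

Theorem 3.3 of Karr (1987) concerns left-continuous $\alpha$ with right-hand limits; such functions are bounded. Its hypotheses are that (i) $m$ is bounded and bounded away from zero, (ii) an entropy integral is finite, (iii) $\int\operatorname{Var}(\lambda_t)\,dt<\infty$ and (iv) $E[N_1^2]<\infty$. It states that maximizers of $L_n$ over $I(n^{-\gamma})$, $0<\gamma<1/4$, converge to $\alpha$ in $L^1[0,1]$ almost surely. For bounded $\alpha$, (ii) and (iv) follow from (i) and (iii). Beyond (i), the real restrictions are therefore the second moment and the mesh.

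We relax both to their limits. Assume that $m$ is bounded away from zero and that $a_n\to0$.

1. For $\alpha$ not null, $na_n\to\infty$ is necessary even for weak consistency. Under (iii) it is sufficient for strong consistency of every maximizer, whether or not $\alpha$ is bounded.
2. For bounded $\alpha$ and $na_n\to\infty$, the least maximizer is consistent in mean, with no moment condition beyond (1.1).
3. In the same situation the least maximizer is strongly consistent if $\int E[\lambda_t\log^+\lambda_t]\,dt<\infty$. This fails, for every mesh $n^{-\gamma}$ with $0<\gamma<1$ and every choice of maximizer, if $\log^+$ is replaced by a nondecreasing function that is $o(\log x)$.

Thus weak and strong consistency have different moment thresholds, already for Karr's meshes.

Since 1987, histogram sieves have been studied by Leśkow and Różański (1989), penalized likelihood by Antoniadis (1989) and penalized projection by Reynaud-Bouret (2006). The closest general result is that of van de Geer (1995), who obtains Hellinger rates for maximum likelihood estimators of counting process intensities from bracketing entropy. Kaji (2026) extends Hellinger rates for sieve estimators of densities to unbounded likelihood ratios. The order $(na)^{-1/3}$ appearing below is the one that entropy calculations suggest, and we do not claim the exponent as new.

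For counting processes, however, the Hellinger distance is weighted by the exposure, as is the loss in Baraud and Birgé (2009). It does not control the $L^1[0,1]$ error on sets where $\lambda^n/n$ is small. Donnet, Rivoirard, Rousseau and Scricciolo (2017) obtain posterior rates in $L^1$ under hypotheses that exclude such sets with probability tending to one, together with moment bounds of order at least four. Results 2 and 3 come from an analysis of the estimator on exactly these sets. Result 1 is a likelihood counterpart of the theorem of Devroye (1983) for kernel density estimators.

Section 2 collects probabilistic tools. Section 3 states the main theorem and proves its first two parts by means of an $L^1$ oracle inequality. Section 4 proves the remaining parts. Section 5 contains examples, including those that establish sharpness.

## 2. Martingale and maximal inequalities

We write $|B|$ for the Lebesgue measure of $B$, and $C$ for constants that do not depend on the sample size or the mesh. For a finite set $F$ of indices, $N^F$ and $\Lambda^F$ denote the point measure and the exposure summed over $F$. The process $N^F$ is simple, and $dM^F=dN^F-\alpha\,d\Lambda^F$ defines a square integrable martingale for the joint history. The superscript $n$ stands for $F=[n]=\{1,\dots,n\}$.

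We use two standard identities [Brémaud (1981)]: for bounded predictable $H$,

$$E\int H\,dN^F=E\int H\alpha\,d\Lambda^F,\qquad E\Big(\int H\,dM^F\Big)^2=E\int H^2\alpha\,d\Lambda^F .$$

For $K>0$ let $\|M\|_{(K)}$ be the supremum of $\int u\,dM$ over functions $u$ with $|u|\le1$ and Lipschitz constant at most $K$.

**LEMMA 2.1.** *We have $E\|M^n\|_{(K)}\le2(n\mu\lceil K\rceil)^{1/2}$. Outside a single null set, $n^{-1}\|M^n\|_{(K_n)}\to0$ for every sequence $K_n=o(n)$.*

**PROOF.** Divide $(0,1]$ into $\lceil K\rceil$ equal cells. On a cell $(s,t]$, integration by parts gives

$$\int_{(s,t]}u\,dM^n\le|M^n_t-M^n_s|+K\int_s^t|M^n_v-M^n_s|\,dv .$$

The right side has mean at most $2(E[N^n(s,t]])^{1/2}$. Summation and the Cauchy–Schwarz inequality give the first assertion.

Fix a rational $\varepsilon>0$ and an integer $v\ge1$. The variables $V_i=N^{(i)}_1+\int\alpha\lambda^{(i)}dt$ are integrable and bound $\|M^{(i)}\|_{(K)}$ for all $K$. Put

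$$U_n=\Big\|\sum_{i\le n}M^{(i)}1(V_i\le v)\Big\|_{(\varepsilon n)} .$$

Changing one observation changes $U_n$ by at most $2v$. The bounded differences inequality [McDiarmid (1989)] therefore gives $P\{U_n-EU_n>n\eta\}\le\exp(-n\eta^2/2v^2)$. Also, $U_n$ differs from $\|M^n\|_{(\varepsilon n)}$ by at most $\sum_{i\le n}V_i1(V_i>v)$. By the Borel–Cantelli lemma and the strong law, almost surely

$$\limsup_n n^{-1}\|M^n\|_{(\varepsilon n)}\le2(\mu\varepsilon)^{1/2}+2E[V_1;V_1>v].$$

Let $v\to\infty$ and $\varepsilon\to0$, and use monotonicity in $K$. □

The next statistic measures clusters of points that follow time $t$. With $\sup\emptyset=0$, put

$$Y_t^F(r,z)=\sup\Big\{\frac{N^F(t,s]^7}{\Lambda^F(t,s]^6}:\ t<s\le1,\ N^F(t,s]\ge r,\ N^F(t,s]\ge z\Lambda^F(t,s]\Big\}. \tag{2.2}$$

**LEMMA 2.3.** *If $\alpha\le A$, where $A>0$, then $E[Y^F_t(7,2eA)]\le CA^6$ for all $t$ and $F$, with $C$ universal.*

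**PROOF.** Omit $F$. Let $s_l$ be the $l$th point after $t$, and put $Z_l=l/\Lambda(t,s_l]$, with $Z_l=0$ if there is no such point. For $y\ge A$, the counting process

$$\tilde N_v=\int_0^v1(s>t,\ \Lambda(t,s]\le l/y)\,dN_s$$

has a continuous compensator $\tilde A$ with $\tilde A_1\le Al/y$. For $\theta=y/A$, the process $\theta^{\tilde N}\exp(-(\theta-1)\tilde A)$ is a nonnegative local martingale, so $E[\theta^{\tilde N_1}]\le e^l$. Hence

$$P\{Z_l\ge y\}\le P\{\tilde N_1\ge l\}\le(eA/y)^l .$$

With $z=2eA$ and $l\ge7$, integration of this bound gives $E[Z_l^6;Z_l\ge z]\le7z^62^{-l}$. Finally, $Y_t(7,z)\le\sum_{l\ge7}lZ_l^61(Z_l\ge z)$. □

The last tool is a symmetrization argument of Lévy's type, based on exchangeability.

**LEMMA 2.4.** *Let $\Phi(F)$ and $\Psi(F)$ be obtained by applying two fixed nonnegative measurable functionals to $(N^F,\Lambda^F)$. Suppose that $\Phi(F\cup F')\le\Psi(F)+\Psi(F')$ for all finite $F,F'$. Then*

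$$P\Big\{\max_{k\le n<2k}\Phi([n])>2\varepsilon\Big\}\le2P\{\Psi([k])>\varepsilon\}.$$

**PROOF.** On the event in question, let $\tau$ be the largest $n\in[k,2k)$ with $\Phi([n])>2\varepsilon$. The sets $[k]$ and $\{n-k+1,\dots,n\}$ cover $[n]$, so on $\{\tau=n\}$ at least one of them has $\Psi>\varepsilon$. The event $\{\tau=n\}$ is invariant under permutations of the first $n$ observations. Thus $P\{\tau=n\}\le2P\{\tau=n,\ \Psi([k])>\varepsilon\}$. Sum over $n$. □

## 3. Consistency of the sieve estimators

A *maximum likelihood estimator* $\hat\alpha(n,a)$ is any maximizer of $L_n$ over $I(a)$. In the uniform norm $I(a)$ is compact and $L_n$ is continuous on it, so the maximizers form a nonempty compact set. When expectations are taken, the choice of maximizer is understood to be measurable.

There is a canonical choice. The set $I(a)$ is closed under pointwise maxima and minima, and

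$$L_n(\beta\wedge\beta')+L_n(\beta\vee\beta')=L_n(\beta)+L_n(\beta').$$

Hence the minimum of two maximizers is a maximizer, and the maximizer with the smallest integral lies below all others. We call it the *least* estimator and denote it by $\check\alpha(n,a)$. It is measurable, being the limit as $\varepsilon\downarrow0$ of the maximizers of $L_n(\beta)-\varepsilon\int\beta\,dt$, which are unique by strict concavity in $\log\beta$. For the same reason it is the only maximizer when $\lambda^n>0$ almost everywhere.

**THEOREM 3.1.** *Assume (1.1) and that $m\ge m_0>0$ almost everywhere. Let $a_n\to0$, let $\hat\alpha_n=\hat\alpha(n,a_n)$ be arbitrary maximum likelihood estimators, and let $\check\alpha_n=\check\alpha(n,a_n)$.*

(a) *If $\|\alpha\|_1>0$ and $na_n\not\to\infty$, there are $c>0$ and a nonrandom subsequence along which $\liminf\|\hat\alpha_n-\alpha\|_1\ge c$ almost surely.*

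*Suppose now that $na_n\to\infty$.*

(b) *If $\int E[\lambda_t^2]\,dt<\infty$, then $\|\hat\alpha_n-\alpha\|_1\to0$ almost surely. More generally, this holds if $\int E[\lambda_t^p]\,dt<\infty$ and $\liminf n^{p-1}a_n>0$ for some $p\in(1,2]$.*

(c) *If $\alpha$ is bounded, then $E\|\check\alpha_n-\alpha\|_1\to0$.*

(d) *If $\alpha$ is bounded and*

$$\int_0^1E[\lambda_t\log^+\lambda_t]\,dt<\infty, \tag{3.2}$$

*then $\|\check\alpha_n-\alpha\|_1\to0$ almost surely.*

*In* (b) *and* (d) *the exceptional null set does not depend on the mesh sequence or on the choice of maximizers. These parts therefore also apply to data-dependent meshes that satisfy the stated conditions almost surely.*

We begin with the consequences of optimality. The use of monotone functions of a difference as test functions is borrowed from the theory of completely accretive operators [Bénilan and Crandall (1991)]. It is familiar for the slope constraints of sandpile models [Aronsson, Evans and Wu (1996), Mazón and Toledo (2024)].

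**LEMMA 3.3.** *Let $\hat\alpha=\hat\alpha(n,a)$, and let $T_i$ be the points of $N^n$.*

(a) *Let $\beta\in I(a)$, let $\varphi$ be nondecreasing and Lipschitz with $\varphi(0)=0$, and put $u=\varphi(\log\hat\alpha-\log\beta)$. Then $\int u\hat\alpha\,d\Lambda^n\le\int u\,dN^n$.*

(b) *If $y\ge a$ and $J$ is a connected component of $\{\hat\alpha>y\}$, then $\int_J\hat\alpha\,d\Lambda^n\le N^n(J)$.*

(c) *The function*

$$\hat\alpha^\flat_t=a\vee\max_i\hat\alpha_{T_i}e^{-|t-T_i|/a} \tag{3.4}$$

*equals $\hat\alpha$ almost everywhere with respect to $\Lambda^n$, and everywhere if $\hat\alpha=\check\alpha$. The set $\{\hat\alpha^\flat>a\}$ is a union of at most $2N^n_1$ intervals on each of which $\log\hat\alpha^\flat$ is linear with slope $\pm1/a$.*

**PROOF.** (a) For small $\varepsilon>0$, the map $(x,y)\mapsto x-\varepsilon\varphi(x-y)$ is nondecreasing in each variable and sends $(x,x)$ to $x$. Adding a constant to both variables adds that constant to its value. It is therefore 1-Lipschitz for the maximum norm, and its value lies between $x$ and $y$. Applying it to $(\log\hat\alpha,\log\beta)$ shows that $\hat\alpha e^{-\varepsilon u}\in I(a)$. So the right derivative of $L_n(\hat\alpha e^{-\varepsilon u})$ at $\varepsilon=0$ is nonpositive, which is the assertion.

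(b) The function equal to $y$ on $J$ and to $\hat\alpha$ elsewhere belongs to $I(a)$. Use it as $\beta$ in (a), with $\varphi(x)=\min(x^+/\delta,1)$, and let $\delta\downarrow0$.

(c) We have $\hat\alpha^\flat\in I(a)$ and $\hat\alpha^\flat\le\hat\alpha$, with equality at every $T_i$. Thus

$$0\ge L_n(\hat\alpha^\flat)-L_n(\hat\alpha)=\int(\hat\alpha-\hat\alpha^\flat)\,d\Lambda^n\ge0 .$$

So the two functions agree $\Lambda^n$-almost everywhere, and $\hat\alpha^\flat$ is a maximizer lying below $\hat\alpha$. By the Lipschitz constraint, only the nearest point on each side of $t$ is needed in (3.4). Each point therefore accounts for at most one rising and one falling interval. □

Part (a) yields an oracle inequality in the norm weighted by the exposure. No lower bound on $m$ is needed here.

**THEOREM 3.5.** *Assume (1.1). For every $\hat\alpha=\hat\alpha(n,a)$, every $\beta\in I(a)$ and $0<\delta\le1/2$,*

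$$\int|\hat\alpha-\alpha|\,d\Lambda^n\le2\int|\beta-\alpha|\,d\Lambda^n+\frac\delta2\int\alpha\,d\Lambda^n+\|M^n\|_{(2/(a\delta))}. \tag{3.6}$$

*If $a_n\to0$ and $na_n\to\infty$, then $n^{-1}\int|\hat\alpha_n-\alpha|\,d\Lambda^n\to0$ in mean and almost surely, with one null set for all such meshes and all maximizers.*

**PROOF.** Let $u$ be $\delta^{-1}\log(\hat\alpha/\beta)$ truncated to $[-1,1]$. Its Lipschitz constant is at most $2/(a\delta)$, and it has the sign of $\hat\alpha-\beta$. Since $z\mapsto|z|-uz$ is subadditive,

$$|\hat\alpha-\alpha|-u(\hat\alpha-\alpha)\le(1-|u|)|\hat\alpha-\beta|+(1+|u|)|\beta-\alpha| .$$

Where $|u|<1$ we have $\hat\alpha=\beta e^{\delta u}$, so $|\hat\alpha-\beta|\le2\delta|u|(\alpha+|\beta-\alpha|)$. The first term on the right is thus at most $\delta\alpha/2+(1-|u|)|\beta-\alpha|$. Consequently,

$$|\hat\alpha-\alpha|\le u(\hat\alpha-\alpha)+2|\beta-\alpha|+\delta\alpha/2 .$$

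By Lemma 3.3(a), $\int u(\hat\alpha-\alpha)\,d\Lambda^n\le\int u\,dM^n$. This proves (3.6).

By (1.1), $\alpha$ is the limit in $L^1(m_t\,dt)$ of a sequence of strictly positive Lipschitz functions. Each such function $\beta$ lies in $I(a_n)$ for large $n$. Divide (3.6) by $n$. By the law of large numbers and Lemma 2.1, the right side converges, in mean and almost surely, to $2\int|\beta-\alpha|m\,dt+\delta\mu/2$. Countably many pairs $(\beta,\delta)$ suffice to make this arbitrarily small. □

Assume from now on that $m\ge m_0>0$. The passage to the $L^1[0,1]$ norm depends on the set of low exposure,

$$B_n=\{t\in[0,1]:\ \lambda^n_t<nm_0/8\}.$$

**LEMMA 3.7.** (a) *Both $|B_n|$ and $\int_{B_n}\alpha\,dt$ tend to zero almost surely and in mean.*

(b) *If $p>1$ and $\int E[\lambda_t^p]\,dt<\infty$, then $n^{p-1}|B_n|\to0$ almost surely.*

(c) *Under (3.2) there are nonrandom sets $[0,1]\supset D_1\supset D_2\supset\cdots$ with $\sum|D_j|<\infty$ such that, almost surely, $|B_n\setminus D_j|\le1/n$ for all large $j$ and all $n\in[2^j,2^{j+1})$.*

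**PROOF.** By the strong law and Fubini's theorem, almost surely $1_{B_n}\to0$ almost everywhere. Since $\alpha\le\alpha m/m_0$ is integrable, (a) follows by dominated convergence.

Let $q_t$ be the least $q$ with $E[\lambda_t\wedge q]=m_0/2$. Then $E[\lambda_t;\lambda_t>q_t]\ge m_0/2$, so for every nondecreasing $\psi\ge0$,

$$\psi(q_t)\le(2/m_0)E[\lambda_t\psi(\lambda_t)]. \tag{3.8}$$

For $2^j\le n<2^{j+1}$, the set $B_n$ is contained in $\tilde B_j=\{t:\lambda_t^{2^j}<2^jm_0/4\}$. By Chernoff's bound, a sum of independent $[0,1]$-valued variables with total mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$. Applied to $(\lambda^{(i)}_t\wedge q_t)/q_t$, this gives

$$P\{t\in\tilde B_j\}\le\exp\big(-2^jm_0/(16q_t)\big).$$

Hence $E\sum_j2^{j(p-1)}|\tilde B_j|\le C\int q_t^{p-1}dt$, which is finite by (3.8). This proves (b).

For (c) put $D_j=\{t:q_t>2^{j/2}\}$. Then $\sum|D_j|\le C\int\log^+q_t\,dt<\infty$ by (3.8). Moreover,

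$$E\sum_j2^j|\tilde B_j\setminus D_j|\le\sum_j2^j\exp(-2^{j/2}m_0/16)<\infty,$$

so $2^j|\tilde B_j\setminus D_j|\to0$ almost surely. □

By the definition of $B_n$,

$$\|\hat\alpha_n-\alpha\|_1\le\frac8{m_0n}\int|\hat\alpha_n-\alpha|\,d\Lambda^n+\int_{B_n}\alpha\,dt+\int_{B_n}\hat\alpha_n\,dt. \tag{3.9}$$

In parts (b)–(d) of Theorem 3.1, the first two terms tend to zero by Theorem 3.5 and Lemma 3.7(a). Only the last remains to be treated.

**PROOF OF THEOREM 3.1(a) AND (b).** For (b), the last term of (3.9) is at most $|B_n|/a_n$, which tends to zero by Lemma 3.7(b).

For (a), work along a subsequence on which $na_n\le K$. Choose $\eta>0$ such that $\kappa=\frac14|\{\alpha>2\eta\}|>0$, and then $\delta\in(0,1)$ with $4\delta K\mu<\kappa$. Take a step function $\sigma\ge0$, with $r$ steps say, such that $\|\sigma-\alpha\|_1\le\eta\delta\kappa/4$. Then $|\{\sigma>\eta\}|\ge3\kappa$.

Once $a_n<\eta/e$, the set

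$$\{\sigma>\eta,\ |\log(\hat\alpha_n^\flat/\sigma)|\le\delta\}$$

is contained in $\{\hat\alpha_n^\flat>a_n\}$. Cut the intervals of Lemma 3.3(c) at the jumps of $\sigma$. Each resulting piece meets the displayed set in measure at most $2\delta a_n$. So that set has measure at most $2\delta a_n(2N^n_1+r)$.

Almost surely, this bound and $|B_n|$ are both eventually less than $\kappa$. There then remains a subset of $\{\sigma>\eta\}$, of measure at least $\kappa$, on which $\hat\alpha_n=\hat\alpha_n^\flat$ and

$$|\hat\alpha_n-\sigma|\ge\eta(1-e^{-\delta})\ge\eta\delta/2 .$$

Therefore $\|\hat\alpha_n-\alpha\|_1\ge\eta\delta\kappa/4$. □

Under Karr's variance condition the same arguments give a finite-sample bound.

**COROLLARY 3.10.** *Assume (1.1), $m\ge m_0>0$ and $V=\int\operatorname{Var}(\lambda_t)\,dt<\infty$. If $na\mu\ge1$, then*

$$E\|\hat\alpha(n,a)-\alpha\|_1\le\frac{17}{m_0}\inf_{\beta\in I(a)}\int|\beta-\alpha|m\,dt+\frac{40\mu^{2/3}}{m_0(na)^{1/3}}+\frac{2V}{m_0^2\,na}.$$

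**PROOF.** Take $\delta=\frac12(na\mu)^{-1/3}$ in (3.6). Since $\lceil2/(a\delta)\rceil\le5/(2a\delta)$, Lemma 2.1 gives

$$n^{-1}E\int|\hat\alpha-\alpha|\,d\Lambda^n\le2\int|\beta-\alpha|m\,dt+5\mu^{2/3}(na)^{-1/3}.$$

Multiplied by $8/m_0$, this bounds the mean error off $B_n$. The error on $B_n$ is at most $|B_n|/a+\|\beta-\alpha\|_1$, and Chebyshev's inequality gives $E|B_n|\le2V/(m_0^2n)$. □

For fixed $a<1$ and $\alpha\in I(a)$ the bound is of order $n^{-1/3}$, the classical minimax order for Lipschitz classes. The locally uniform rate $n^{-1/2}$ stated in Theorem 3.13 of Karr (1987) conflicts with that classical lower bound, already for Poisson processes, and we make no use of it.

## 4. Peaks of the least estimator

Throughout this section $\alpha\le A$ with $A\ge1$, and $\check\alpha=\check\alpha(n,a)$. By Lemma 3.3(c), $\check\alpha$ is determined by its heights $h_i=\check\alpha_{T_i}$.

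Fix a threshold $x\ge200A^2$. A point $T_i$ with $h_i>x$ is *isolated* if its component of $\{\check\alpha>h_i^{1/2}\}$ contains at most 12 points of $N^n$, and *clustered* otherwise. Put

$$\bar Y^F(r,z)=Y_0^F(r,z)+\int_0^1Y_t^F(r,z)\,dt,\qquad W_n=\bar Y^n(13,4eA).$$

Since $W_n\le\bar Y^n(7,2eA)$, Lemma 2.3 gives $\sup_nE[W_n]<\infty$. Note that $W_n$ does not involve the mesh.

**LEMMA 4.1.** *We have*

$$\int_{B_n}\check\alpha\,dt\le x|B_n|+4x^{-2}W_n+2a\sum_{T_i\ \mathrm{isolated}}h_i . \tag{4.2}$$

*If $T$ is an isolated point of height $h$, then $w=(a/2)\log h>a$ and*

$$\int_{|t-T|<w}e^{-|t-T|/a}\,\Lambda^n(dt)\le12/h. \tag{4.3}$$

**PROOF.** For $|t-T|<w$ we have $\check\alpha_t\ge he^{-|t-T|/a}>h^{1/2}$. Thus (4.3) follows from Lemma 3.3(b).

By (3.4), $(\check\alpha_t-x)^+\le\sum_i(h_i-x)^+e^{-|t-T_i|/a}$, whence

$$\int_{B_n}\check\alpha\,dt\le x|B_n|+2a\sum_i(h_i-x)^+ .$$

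It remains to bound the contribution of the clustered points. Let $\mathscr C(y)$ be the family of components of $\{\check\alpha>y\}$ that contain at least 13 points. A clustered point $T_i$ lies in a member of $\mathscr C(y)$ for every $y<h_i^{1/2}$. Writing $h_i-x=\int_{\sqrt x}^{\sqrt{h_i}}2y\,dy$, we get

$$\sum_{T_i\ \mathrm{clustered}}(h_i-x)\le\int_{\sqrt x}^\infty2y\sum_{J\in\mathscr C(y)}N^n(J)\,dy .$$

Let $J\in\mathscr C(y)$ have left endpoint $t$, and let $s$ be the last point of $N^n$ in $J$. Either $t=0$ or $\check\alpha_t=y$. Lemma 3.3(b) gives $N^n(t,s]=N^n(J)\ge y\Lambda^n(t,s]$. Since $y\ge\sqrt x\ge4eA$, it follows that $N^n(J)\le y^{-6}Y_t$, where $Y_t=Y_t^n(13,4eA)$.

The function $\check\alpha$ is piecewise monotone and $|\check\alpha'|\le\check\alpha/a$. The change of variables $y=\check\alpha_t$ therefore yields

$$\begin{aligned}
\sum_{T_i\ \mathrm{clustered}}(h_i-x)&\le\int_{\sqrt x}^\infty2y^{-5}\Big(Y_0+\sum_{t:\,\check\alpha_t=y}Y_t\Big)dy\\
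&=\frac{Y_0}{2x^2}+\int_{\{\check\alpha>\sqrt x\}}2\check\alpha_t^{-5}|\check\alpha_t'|\,Y_t\,dt\ \le\ \frac{2W_n}{ax^2}.
\end{aligned}$$

This proves (4.2). □

By (4.3), a high isolated point can occur only after a stretch of time with little exposure. The next proof measures this by a discounted exposure process.

**PROOF OF THEOREM 3.1(c).** Write $a=a_n$, and take $n$ so large that $nam_0\ge16$. Define

$$X_s=\int_0^s\exp\{-2(s-t)/a-\Lambda^n(t,s]\}\,\Lambda^n(dt),\qquad H_s=\frac a{X_s+a}\,1(X_s\le1/12).$$

The process $X$ is adapted and absolutely continuous, so $H$ is predictable. Also $X_0=0$, and almost everywhere

$$X_s'=(1-X_s)\lambda^n_s-2X_s/a. \tag{4.4}$$

Let $T$ be an isolated point of height $h$. The part of $X_T$ coming from $t>T-w$ is at most $12/h$ by (4.3). The rest is at most $e^{-2w/a}=1/h$, because $\int_0^Te^{-\Lambda^n(t,T]}\Lambda^n(dt)\le1$. Hence $X_T\le13/h\le1/12$. Since $a\le1/h$, we obtain $ah\le14H_T$. Consequently,

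$$E\Big[a\sum_{T_i\ \mathrm{isolated}}h_i\Big]\le14\,E\int H\,dN^n\le14A\,E\int H\,d\Lambda^n .$$

Multiply (4.4) by $H_s$ and integrate. Substitution gives $\int_0^1H_sX_s'\,ds\le a\log(1+1/a)$, and clearly $H_sX_s/a\le1(X_s\le1/12)$. Thus

$$\tfrac{11}{12}\int H\,d\Lambda^n\le a\log(1+1/a)+2|\{X\le1/12\}| .$$

For $s\ge a$ we have $X_s\ge e^{-2}(1-e^{-\Lambda^n(s-a,s]})$. Since $e^{-2}(1-e^{-1})>1/12$, the inequality $X_s\le1/12$ forces $\Lambda^n(s-a,s]<1$. In that case

$$|(s-a,s)\setminus B_n|\le8/(nm_0)\le a/2,$$

so $|(s-a,s)\cap B_n|\ge a/2$. Because $\int|(s-a,s)\cap B_n|\,ds\le a|B_n|$, we conclude that

$$|\{X\le1/12\}|\le a+2|B_n| .$$

Lemma 3.7(a) now gives $E\int H\,d\Lambda^n\to0$. By (4.2), $\limsup_nE\int_{B_n}\check\alpha_n\,dt\le Cx^{-2}$, with $C$ independent of $x$. Let $x\to\infty$ and use (3.9). □

For almost sure convergence we bound the terms of (4.2) by statistics that do not involve the mesh, and control those over dyadic blocks of sample sizes.

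**PROOF OF THEOREM 3.1(d).** Take $D_j$ from Lemma 3.7(c) and put $d_j=|D_j|+2^{-j}$. This sequence is decreasing and summable, so $jd_j\to0$.

*Step 1: a bound for clusters.* Suppose that an interval contains at least 13 points of $N^{F\cup F'}$. Then one of $F,F'$ supplies at least half of them, and so at least 7, and its exposure is no larger than that of $F\cup F'$. Therefore

$$\bar Y^{F\cup F'}(13,4eA)\le2^7\big[\bar Y^F(7,2eA)+\bar Y^{F'}(7,2eA)\big].$$

Lemmas 2.3 and 2.4 and Markov's inequality give $P\{\max_{2^j\le n<2^{j+1}}d_jW_n>\varepsilon\}\le Cd_j/\varepsilon$. By the Borel–Cantelli lemma,

$$\max_{2^j\le n<2^{j+1}}d_jW_n\to0\quad\text{almost surely}. \tag{4.5}$$

*Step 2: a maximal function.* Put $D_j'=D_j\cup[-2d_j,0]$, so that $|D_j'|\le3d_j$. Regard $\Lambda^F$ as a measure on $\mathbb R$. With $0/0=0$, define for $s\in[0,1]$

$$R_s^{j,F}=\sup_{t<s}\frac{|D_j'\cap(t,s)|}{\Lambda^F(t,s]},\qquad G_s^{j,F}=(R_s^{j,F}\wedge1)\,1(R_s^{j,F}\ge2^{-j}).$$

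The supremum may be restricted to rational $t$, so both processes are predictable.

The Hardy–Littlewood covering argument gives

$$\Lambda^F\{s:R_s^{j,F}\ge y\}\le6d_j/y,\qquad y>0. \tag{4.6}$$

Indeed, let $0<y'<y$. Since $\Lambda^F$ has no atoms, each $s$ in this set lies in an open interval $J$ with $y'\Lambda^F(J)<|D_j'\cap J|$. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. So every compact subset of the set has exposure at most $2|D_j'|/y'$, and (4.6) follows.

Integrating (4.6) over levels gives the nonrandom bounds

$$\int G^{j,F}d\Lambda^F\le\int_0^1\frac{6d_j}{y\vee2^{-j}}\,dy\le6d_j(1+j),\qquad\int(G^{j,F})^2d\Lambda^F\le12d_j .$$

Let $\Phi_j(F)=\int G^{j,F}dN^F$. Then

$$\Phi_j(F)\le6Ad_j(1+j)+\int G^{j,F}dM^F .$$

The first term tends to zero, and the second has second moment at most $12Ad_j$. Hence $P\{\Phi_j(F)>\varepsilon\}\le48Ad_j/\varepsilon^2$ for large $j$, uniformly in $F$.

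Enlarging $F$ can only decrease $G^{j,F}$, so $\Phi_j(F\cup F')\le\Phi_j(F)+\Phi_j(F')$. Lemma 2.4 and the Borel–Cantelli lemma give

$$\max_{2^j\le n<2^{j+1}}\Phi_j([n])\to0\quad\text{almost surely}. \tag{4.7}$$

*Step 3: conclusion.* Fix an outcome for which (4.5), (4.7) and the almost sure conclusions of Theorem 3.5 and Lemma 3.7 hold. Let $(a_n)$ be any sequence with $a_n\to0$ and $na_n\to\infty$. For large $n$, define $j$ by $2^j\le n<2^{j+1}$, write $a=a_n$, and take $x=d_j^{-1/2}$. Then $x\ge200A^2$, $|B_n|\le d_j$ and $a\ge2^{-j}$.

Let $T$ be an isolated point of height $h$, and let $J=[T-a,T+a]\cap[0,1]$. By (4.3), $\Lambda^n(J)\le33/h<1$. Hence, for large $n$,

$$|J\setminus D_j|\le|J\setminus B_n|+|B_n\setminus D_j|\le(8/m_0+1)/n\le a/2 .$$

Since $|J|\ge a$, this implies $a\le2d_j$. Any negative part of $(T-a,T)$ therefore lies in $D_j'$, and so $|D_j'\cap(T-a,T)|\ge a/2$. It follows that

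$$R_T^{j,[n]}\ge ah/66\ge2^{-j}.$$

As $ah\le1$, we get $ah\le66\,G_T^{j,[n]}$. Substitution in (4.2) yields

$$\int_{B_n}\check\alpha_n\,dt\le d_j^{1/2}+4d_jW_n+132\,\Phi_j([n]).$$

The right side tends to zero, and (3.9) completes the proof. □

## 5. Examples

*Poisson processes and survival analysis.* For Poisson processes $\lambda\equiv1$. For independently right-censored lifetimes $\lambda_t=1(Z\ge t)$, where $Z$ is the observed time, and $m$ is bounded away from zero when $P\{Z\ge1\}>0$. In both cases Theorem 3.1(a) and (b) apply to every integrable intensity or hazard function that is not null. For $a_n\to0$, weak consistency, strong consistency and the condition $na_n\to\infty$ are thus equivalent.

The remaining examples are Cox processes: $\lambda$ is determined at time zero, and given $\lambda$, the process $N$ is Poisson with intensity $\alpha\lambda$. We use the following criterion for a peak.

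**LEMMA 5.1.** *Let $[c-a,c+a]\subset[0,1]$ and $0<h\le1/a$. If*

$$N^n[c-a,c+a]>h\int e^{-|t-c|/a}\,\Lambda^n(dt),$$

*then every $\hat\alpha=\hat\alpha(n,a)$ satisfies $\int_{c-a}^{c+a}\hat\alpha\,dt\ge2e^{-4}ah$.*

**PROOF.** By the Lipschitz constraint it suffices to show that $\hat\alpha_c\ge e^{-3}h$. Suppose otherwise. Put $\beta_t=a\vee he^{-|t-c|/a}$ and $u=\min\{\log^+(\beta/\hat\alpha),1\}$. Lemma 3.3(a), with $\varphi(x)=-\min(x^-,1)$, gives $\int u\,dN^n\le\int u\hat\alpha\,d\Lambda^n$. But $u=1$ on $[c-a,c+a]$, and $u_t\hat\alpha_t\le he^{-|t-c|/a}$ everywhere. This contradicts the hypothesis. □

*The logarithmic moment.* In the next example the least estimator is consistent in mean by Theorem 3.1(c), but no choice of maximizers is strongly consistent.

**THEOREM 5.2.** *Let $a_n=n^{-\gamma}$ with $0<\gamma<1$. Let $\psi\ge0$ be nondecreasing, with $\psi(x)=o(\log x)$ as $x\to\infty$. There are $c_0>0$ and a model with*

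$$\alpha\equiv1,\qquad1\le m\le2,\qquad\int_0^1E[\lambda_t\psi(\lambda_t)]\,dt<\infty,$$

*in which, almost surely, for infinitely many $n$ every maximum likelihood estimator satisfies $\|\hat\alpha(n,a_n)-\alpha\|_1\ge c_0$.*

**PROOF.** Put $\rho=1/\gamma$ and $n_j=\lceil2^{\rho j}\rceil$, so that $2^{-j-1}\le a_{n_j}\le2^{-j}$. Let $Q_k=n_{2k}^2$. Since $\log Q_k=O(k)$, there is an infinite set $\mathscr K$ of powers of two, all at least 4, such that

$$\sum_{k\in\mathscr K}\psi(Q_k+1)/k<\infty .$$

For $k\in\mathscr K$ let $J_k=[1/k,2/k)$. These intervals are disjoint, as are the index ranges $k<j\le2k$. For $j$ in such a range, let $S_j$ be the set of odd multiples of $2^{-j}$ in the middle half of $J_k$. It has $2^{j-2}/k$ elements. To each $c\in S_j$ attach the interval $\Delta_c=[c,c+2^{-j}/n_j)$. The intervals attached within $J_k$ are shorter than $2^{-2k}$, so they are disjoint. Let $b$ be the indicator of the union of all the $\Delta_c$.

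Take independent variables $\zeta_k$, equal to $Q_k$ with probability $1/Q_k$ and to zero otherwise. Put $\lambda=b+\zeta_k$ on $J_k$, and $\lambda=1$ off $\bigcup J_k$. The conditions on $m$ and on the $\psi$-moment hold. Since $\sum_kn_{2k}/Q_k<\infty$, almost surely for all large $k$ we have $\zeta_k^{(i)}=0$ for every $i\le n_{2k}$.

Call $c\in S_j$ *good* if its distance from $S_i$ is at least $2^{-(i+j)/2}$ whenever $k<i\le j-8$. Write $v=j-i$. Each point of $S_i$ excludes at most $2^{1+v/2}$ points of $S_j$, and $S_i$ has $2^{-v}$ times as many elements as $S_j$. The proportion of excluded points is thus at most $\sum_{v\ge8}2^{1-v/2}<1/2$.

We claim that there is a nonrandom $C_0\ge1$ such that, almost surely for all large $j$ in these ranges, with $n=n_j$ and $a=a_{n_j}$,

$$\int e^{-|t-c|/a}\,\Lambda^n(dt)\le C_0a\qquad\text{for all good }c\in S_j. \tag{5.3}$$

The complement of $J_k$ is at distance at least $1/(4j)$ from $c$. By the strong law it eventually contributes at most $3n_j\exp(-2^j/(4j))\le a$.

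On $J_k$ the exposure eventually has density $n_jb$. For $k<i\le2k$ and $c'\in S_i$, the interval $\Delta_{c'}$ then has exposure at most $2^{1-j}2^{(\rho+1)v}$. On this interval $e^{-|t-c|/a}\le e\cdot\exp(-2^j|c-c'|)$. The points of $2^jS_i$ are spaced $2^{v+1}$ apart, so for good $c$,

$$\sum_{c'\in S_i}\exp(-2^j|c-c'|)\le\begin{cases}C(1+2^{-v}),&v<8,\\ C\exp(-2^{v/2}),&v\ge8.\end{cases}$$

After multiplication by $2^{(\rho+1)v}$ these bounds are summable over $v\in\mathbb Z$. This proves (5.3).

Realize each $N^{(i)}$ as the sum of a Poisson process with intensity $b$ and an independent Cox process with intensity $\lambda-b$. Let $A_j$ be the event that the Poisson part of one of the first $n_j$ copies has a point in $\Delta_c$ for some good $c\in S_j$. These events concern disjoint sets, so they are independent. Moreover,

$$P(A_j)\ge1-e^{-1/(8k)},\qquad k<j\le2k .$$

Hence $\sum P(A_j)=\infty$, and almost surely infinitely many $A_j$ occur.

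When $A_j$ occurs and (5.3) holds, Lemma 5.1 applies with $h=1/(2C_0a)$. It gives $\|\hat\alpha-1\|_1\ge e^{-4}/C_0-2a$, and we may take $c_0=e^{-4}/(2C_0)$. □

*Unbounded functions.* Over the class of integrable $\alpha$, the mesh restriction in Theorem 3.1(b) is also exact.

**THEOREM 5.4.** *Let $1<p<2$, $a_n\to0$ and $\liminf n^{p-1}a_n=0$. There is a model with $\alpha\in L^1[0,1]$, $m\equiv1$ and $\int E[\lambda_t^p]\,dt<\infty$ in which no choice of $\hat\alpha(n,a_n)$ converges to $\alpha$ in $L^1$ in probability.*

**PROOF.** Choose increasing $n_l\ge4^l$ with $\sum_l2la_{n_l}(ln_l)^{p-1}<1$. Take disjoint intervals $J_l\subset[0,1]$ with lengths $2la_{n_l}$ and centers $c_l$. Let $\Delta_l$ be the interval of length $a_{n_l}e^{-l}$ centered at $c_l$. Put $\alpha=2^{-l}/|\Delta_l|$ on $\Delta_l$, and $\alpha=1$ elsewhere.

Let the $\zeta_l$ be independent, equal to $ln_l$ with probability $1/(ln_l)$ and to zero otherwise. Put $\lambda=\zeta_l$ on $J_l\setminus\Delta_l$, and $\lambda=1$ elsewhere. The stated conditions on $\alpha$ and $\lambda$ hold.

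Write $n=n_l$ and $a=a_{n_l}$. With probability at least $1-1/l$, the set $J_l\setminus\Delta_l$ has no exposure. The rest of $[0,1]$ contributes to $a^{-1}\int e^{-|t-c_l|/a}\Lambda^n(dt)$ an amount with mean at most $3ne^{-l}$. On the other hand, $N^n(\Delta_l)$ is Poisson with mean $n2^{-l}\ge2^l$.

By the Markov and Chebyshev inequalities, Lemma 5.1 therefore applies with $h=1/a$, with probability tending to one as $l\to\infty$. It gives $\|\hat\alpha-\alpha\|_1\ge2e^{-4}-2^{-l}-2a$. □

*The choice of maximizer.* Parts (c) and (d) of Theorem 3.1 do not extend to arbitrary maximizers. Let $\alpha\equiv1$ and $a_n=n^{-\gamma}$ with $0<\gamma<1$. For $t>0$ put $\lambda_t=t^{-K}1(U\le t^K)$, where $U$ is uniform on $(0,1)$ and $K>1/\gamma$. Then $m=1$ on $(0,1]$ and (3.2) holds.

There is no exposure before time $\varepsilon_n=(\min_{i\le n}U_i)^{1/K}$, which is of order $n^{-1/K}$ in probability. With probability tending to one, $2a_n\log(1/a_n)<\varepsilon_n/2$. On that event the function

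$$\check\alpha_n(t)\vee a_n^{-1}\exp\{-(t-\varepsilon_n/2)^+/a_n\}$$

belongs to $I(a_n)$ and agrees with $\check\alpha_n$ on $[\varepsilon_n,1]$, so it too maximizes the likelihood. Its integral is at least $\varepsilon_n/(2a_n)$, which tends to infinity in probability.
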